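\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,left=2.3cm,right=2.3cm,top=2.5cm,bottom=2.3cm]{geometry}

\newcommand{\bs}{\boldsymbol}
\newcommand{\vb}{\vspace{3.2mm}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\T}{^{\rm T}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title[Undecidable stability of infinite-server networks]{Stability of infinite-server
networks with multiplicative transitions is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a network of infinite-server queues with multiplicative transitions, a finite Markovian
environment modulates the rates and occasionally multiplies the population vector by a
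nonnegative integer matrix. Fiems, Mandjes and Patch gave a sufficient condition for
stability of such a network. We prove that no algorithm decides stability (positive
recurrence), even though the clients never interact. This holds for one fixed, large network
in which only two rational rates vary, and in which each multiplicative transition at most
empties one queue or copies one queue into another. The boundary of its stability region is
an analytic curve that can be computed to any precision; what is undecidable is whether a
given rational point lies strictly on the stable side. The same construction shows that
almost sure extinction is undecidable for multitype branching processes that reproduce at
the jumps of a finite continuous-time Markovian environment.

\vb
\noindent
{\sc Keywords.} Infinite-server networks $\circ$ multiplicative transitions $\circ$ stability
$\circ$ undecidability $\circ$ Lyapunov exponents $\circ$ branching in a random environment
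\end{abstract}

\maketitle

\section{Introduction}

Networks of infinite-server queues are among the most tractable models in queueing theory.
Their clients do not compete for capacity, so they move independently, and the moments of the
queue lengths obey linear differential equations. Fiems, Mandjes and Patch \cite{FMP} showed
that this structure persists under {\it multiplicative transitions}: at the jumps of an
autonomous Markovian environment, the population vector ${\bs m}$ may be replaced by
$A{\bs m}$. The resulting model covers failures, rerouting and the replication of files.

As soon as the matrices $A$ can duplicate clients, the network may be unstable. It is proved
in \cite{FMP} that the network is stable if the eigenvalues of an explicit matrix have
negative real parts. That condition keeps the mean population bounded. It is not necessary,
because a stationary distribution may have an infinite mean. This leaves open the first
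question that a designer would ask: for which rates is the network stable?

\vb

{\it Scope, object of study.} We ask whether there is an exact stability test, that is, an
algorithm that reads a network with rational rates and decides whether it is positive
recurrent. We consider {\it open} networks, in which all arrival and departure rates are
positive, so that the underlying Markov chain is irreducible. There are good reasons to
expect a test. Given the environment, the clients are independent. The mean dynamics is
linear and involves nonnegative matrices only. The environment never observes the queues, so
it cannot react to the outcome of a computation stored in them.

\vb

{\it Contributions.} (i)~We prove that no such test exists. For each recursively enumerable
set $H\subseteq{\mathbb N}$ we construct one open network with two free parameters, a routing
rate $\theta$ and a departure rate $\nu$, and a computable sequence of rationals $\nu_h$, such
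that the network with $(\theta,\nu)=(1/h,\nu_h)$ is stable precisely when $h\in H$
(Theorem~\ref{main}). Apart from the identity, its only multiplicative transitions are the
failure of one queue and the backup of one queue to another. Its stability region is
$\{\nu>g(\theta)\}$ with $g$ analytic and computable to any precision, so the difficulty is
confined to points on or very near the boundary. We give no explicit bound on the size of the
network.

(ii)~We derive three consequences. Stability of open networks with rational rates is complete
among the recursively enumerable problems. For stable networks, the mean time to return to
the empty state has no computable bound. Finally, without arrivals the model is a multitype
branching process in a Markovian environment, and its almost sure extinction is undecidable.

The idea of the proof is as follows. The network is stable when a Lyapunov exponent is
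negative. We arrange for this exponent to be a series in the signed moments
$\E[\varepsilon y^k]$ of a complex random variable $y$, and for the $k$-th moment to be the
total weight of the accepting runs of a counter machine with $k$ tokens. The computation thus
takes place in an expectation and not along a sample path. The main obstacle is that
probabilities and queue lengths are nonnegative, whereas the signs $\varepsilon$ have to cancel
exactly. We overcome it by showing that a finite network can generate the arcsine law exactly
in finite time.

\vb

{\it Literature.} Undecidability of stability in queueing goes back to Gamarnik \cite{G02},
who treated constrained random walks and generalized priority policies; stationary
distributions are considered in \cite{G07}. Gamarnik and Katz \cite{GK} treated deterministic
networks with static priorities, allowing finite buffers and zero service times. Recently
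Baeumer and Kresin \cite{BK} proved that stationarity of Hawkes processes with inhibition is
undecidable, with the dimension being part of the input. In these models a nonlinear
interaction (a boundary, a priority rule, inhibition) executes the program. No such
interaction is present here.

For linear systems, Tsitsiklis and Blondel \cite{TB} showed that the Lyapunov exponent of a
set of integer matrices cannot be approximated algorithmically. Their argument rests on the
undecidability of whether some product vanishes, which requires entries of both signs. For
nonnegative matrices, undecidability is known for worst-case switching, in discrete time
\cite{BT} and in continuous time \cite{SLL}. A single exceptional product then settles the
matter. The almost sure growth rate of positive matrices is an average, and is much better
behaved: it is analytic in the probabilities \cite{PER} and can be approximated rapidly
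\cite{POL}.

That a Lyapunov exponent governs multitype branching in a random environment is classical
\cite{TAN,KEY}; see \cite{HL} for bounds on the exponent in a Markovian environment. In a
constant environment, almost sure extinction can be decided in polynomial time \cite{EY}.
Earlier ideas used in our construction are credited where they appear.

\vb

{\it Organization.} Section~\ref{sec:an} describes the model, relates stability to a Lyapunov
exponent, and states the main result. Section~\ref{sec:mod} develops the building blocks,
which Section~\ref{sec:enc} assembles into the network. Section~\ref{sec:cons} treats return
times and branching processes, and Section~\ref{sec:disc} lists open problems.

\section{Analysis}\label{sec:an}

In this section we recall the model of \cite{FMP}, derive an exact but non-algorithmic
stability criterion, and state our main theorem.

\subsection{Model}
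There are $N$ queues, whose contents form the vector ${\bs M}(t)\in{\mathbb N}_0^N$. The
environment $X(\cdot)$ is an irreducible continuous-time Markov chain on a finite set. While
$X(t)=i$, the following events can occur.
\begin{itemize}
\item[$\circ$] Clients arrive at queue $n$ at rate $\lambda_n^{(i)}$.
\item[$\circ$] Each client in queue $n$ moves to queue $n'\neq n$ at the {\it routing rate}
$\mu_{nn'}^{(i)}$, and leaves at the {\it departure rate} $\mu_{n0}^{(i)}$.
\item[$\circ$] At rate $\alpha_{ij}^{(k)}$, with $k$ in a finite set, the environment jumps to
$j$ (possibly $j=i$) and the population ${\bs m}$ becomes $A_{ij}^{(k)}{\bs m}$. The matrix
$A_{ij}^{(k)}$ has entries in ${\mathbb N}_0$.
\end{itemize}
We view a transition with matrix $A$ as replacing each client in queue $n$ by $A_{n'n}$
descendants in each queue $n'$. The transition is {\it elementary} if $A$ is the identity
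${\mathbb I}$, a {\it failure} ${\mathbb I}-{\bs e}_n{\bs e}_n\T$, or a {\it backup}
${\mathbb I}+{\bs e}_{n'}{\bs e}_n\T$ with $n'\ne n$.

The network is {\it open} if all $\lambda_n^{(i)}$ and all $\mu_{n0}^{(i)}$ are positive. The
chain $({\bs M}(t),X(t))$ is then irreducible and non-explosive, and we call the network
{\it stable} if this chain is positive recurrent.

Let ${\mathscr M}_i$ be the matrix with entry $\mu_{nn'}^{(i)}$ in position $(n',n)$, for
$n'\neq n$, and with column sums $-\mu_{n0}^{(i)}$. Given the environment, the mean numbers of
descendants at time $t$ of the clients present at time $s$ form a matrix $\Phi(s,t)$. It is
the time-ordered product of a factor $\ee^{u{\mathscr M}_i}$ for each period of length $u$ in
state $i$ and a factor $A$ for each transition. We write $\|\cdot\|$ for the maximal column
sum of a nonnegative matrix and $|\cdot|$ for the maximum norm of a vector.

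\subsection{Stability}
By adding self-transitions with matrix ${\mathbb I}$, we may assume that transitions occur at
the same total rate $a>0$ in every state. Let the environment be stationary on ${\mathbb R}$.
The transition epochs then form a Poisson process that is independent of the sequence of
transitions. Let $t_1>t_2>\cdots$ be the epochs before $t_0:=0$. Write
$\Delta_j:=t_{j-1}-t_j$, let $i_j$ be the state during $(t_j,t_{j-1})$, and let $A_j$ be the
matrix applied at $t_j$. The matrices $P_j:=\ee^{\Delta_j{\mathscr M}_{i_j}}A_j$ are bounded,
stationary and ergodic. Define the Lyapunov exponent
\begin{equation}\label{gamma}
\gamma:=a\,\inf_{j\geqslant1}\frac1j\,\E\log\|P_1\cdots P_j\|\in[-\infty,\infty).
\end{equation}
By the subadditive ergodic theorem \cite{KIN}, both $(a/j)\log\|P_1\cdots P_j\|$ and
$t^{-1}\log\|\Phi(0,t)\|$ converge to $\gamma$ almost surely.

The next criterion is of a familiar type \cite{KEY,BP}. We prove it because we need the case
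$\gamma=0$, and because our matrices have many zero entries.

\begin{proposition}\label{crit}
An open network is stable if and only if $\gamma<0$.
\end{proposition}

{\it Proof.} For $s<0$, let $q_n(s)$ be the probability, given the environment, that a client
in queue $n$ at time $s$ has a descendant (possibly itself) at time $0$. Start the network
empty at time $-t$. Given the environment, the number of arrivals with a descendant at time
$0$ is Poisson distributed with mean
\[\Xi_t:=\int_{-t}^0\sum_{n=1}^N\lambda_n^{(X(s))}q_n(s)\,{\rm d}s.\]
This number is at most the population size at time $0$, and it vanishes only if the network
is then empty. If $\Xi_\infty<\infty$ almost surely, the probability $\E\,\ee^{-\Xi_t}$ of an
empty network has a positive limit, so the network is stable. Otherwise the population size
is not tight, so the network is unstable.

For $s\in(t_j,t_{j-1})$ we have $|{\bs q}(s)|\leqslant\|\Phi(s,0)\|\leqslant\|P_1\cdots
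P_{j-1}\|$. Hence $\gamma<0$ implies $\Xi_\infty<\infty$ almost surely.

Conversely, suppose that $\Xi_\infty<\infty$ almost surely. Put ${\bs q}_0:={\bs 1}$ and
${\bs q}_j:={\bs q}(t_j-)$. If $c>0$ bounds the total rate at which a client leaves a queue,
then ${\bs q}(s)\geqslant\ee^{-c(t_{j-1}-s)}{\bs q}_{j-1}$ on $(t_j,t_{j-1})$. Therefore
$\sum_j|{\bs q}_{j-1}|(1-\ee^{-c\Delta_j})<\infty$. The variable $\Delta_j$ is independent of
the sequence of transitions and of $\Delta_1,\ldots,\Delta_{j-1}$, which together determine
${\bs q}_{j-1}$. The conditional Borel--Cantelli lemma thus gives
$\sum_j|{\bs q}_j|<\infty$ almost surely.

Let $x$ be the $n$-th entry of $A_j\T{\bs q}(t_j)=P_j\T{\bs q}_{j-1}$. Then
$x\leqslant c'|{\bs q}_{j-1}|$ for a constant $c'$, and
\[({\bs q}_j)_n=1-\prod_{n'=1}^N\big(1-q_{n'}(t_j)\big)^{(A_j)_{n'n}}
\geqslant1-\ee^{-x}\geqslant x\,\ee^{-x}.\]
Iterating this inequality yields
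\[|{\bs q}_j|\geqslant\exp\Big(-c'\sum_{l<j}|{\bs q}_l|\Big)\,\|P_1\cdots P_j\|,\]
so that $\|P_1\cdots P_j\|\to0$ almost surely. For a stationary ergodic sequence of matrices
with $\E\log^+\|P_1\|<\infty$, this convergence implies that the Lyapunov exponent is strictly
negative \cite[Lemma 3.4]{BP}.\hfill$\Box$

\begin{remark}{\em
Consider a single queue with departure rate $\mu$ whose content is doubled at rate $1$. Here
$\gamma=\log2-\mu$, so the queue is stable when $\mu>\log2$. The condition of \cite{FMP}
requires $\mu>1$.}\hfill$\Diamond$
\end{remark}

\subsection{Main result}
Recall that $H\subseteq{\mathbb N}=\{1,2,\ldots\}$ is {\it recursively enumerable} if some
algorithm halts exactly on the inputs in $H$. The halting problem provides such a set for
which membership is undecidable.

\begin{theorem}\label{main}
For every recursively enumerable $H\subseteq{\mathbb N}$ there is a family of open networks
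${\mathscr Q}(\theta,\nu)$, $\theta,\nu>0$, with the following properties.
\begin{itemize}
\item[(i)] The number of queues, the environment and the multiplicative transitions do not
depend on $(\theta,\nu)$. The environment has rational rates and all transitions are
elementary. All arrival rates equal $1$, all departure rates equal $\nu$, and each routing
rate is either a fixed rational number or $\theta$.
\item[(ii)] There is a real-analytic function $g:(0,\infty)\to(0,\infty)$ such that
${\mathscr Q}(\theta,\nu)$ is stable if and only if $\nu>g(\theta)$. For rational $\theta$,
the value $g(\theta)$ can be computed to any precision.
\item[(iii)] There is a computable sequence of rationals $\nu_h\geqslant g(1/h)$ such that
\[{\mathscr Q}(1/h,\nu_h)\text{ is stable}\quad\Longleftrightarrow\quad h\in H.\]
\end{itemize}
\end{theorem}

The proof occupies the next two sections. The theorem determines the complexity of the
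stability problem exactly.

\begin{corollary}\label{complete}
The set of stable open networks with rational rates is recursively enumerable, and every
recursively enumerable set is many-one reducible to it. In particular, it is undecidable.
\end{corollary}

{\it Proof.} By \eqref{gamma} and monotone convergence, $\gamma<0$ if and only if
$\E\log(\kappa+\|P_1\cdots P_j\|)<0$ for some $j$ and some rational $\kappa>0$. This
expectation is a finite rational combination of integrals of explicit bounded Lipschitz
functions against exponential densities, so it can be computed to any precision. A search over
$j$, $\kappa$ and the precision therefore halts exactly for the stable networks. The
reduction is Theorem~\ref{main}(iii).\hfill$\Box$

\section{Building blocks}\label{sec:mod}

This section studies which random matrices can arise as the mean matrix of a stretch of the
environment. After setting up a calculus of such stretches, we construct the two special
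random variables on which the proof rests. Throughout, $U,U_1,U_2$ are independent and
uniform on $(0,1)$.

\subsection{Modules}
A {\it module} is a finite continuous-time Markov chain with rational rates and a starting
state, which almost surely reaches one of its absorbing states, called {\it exits}. It carries
the following data.
\begin{itemize}
\item[$\circ$] Each state $i$ has a dimension $d_i$, the number of queues in use. All exits
have the same dimension.
\item[$\circ$] Each non-absorbing state has a $(d_i\times d_i)$ routing matrix with zero column
sums. Each off-diagonal entry is a nonnegative rational number or the parameter $\theta$.
\item[$\circ$] Each transition from $i$ to $j$ has a $(d_j\times d_i)$ matrix with entries in
${\mathbb N}_0$.
\end{itemize}
A run of the module produces a random matrix $G$, formed in the same way as $\Phi$.

Let $B$ be a random nonnegative matrix, possibly accompanied by a random {\it label} from a
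finite set. We call $B$ {\it realizable} if some module has $G=SB$, with the label being a
function of the exit. Here the {\it overhead} $S$ is a positive random scalar, which may
depend on $B$ and the label, such that
\[\E|\log S|<\infty,\qquad\E\log S\in\Q.\]
Only the joint law of $B$ and its label is prescribed. If this law depends on $\theta$, we
require that the module depends on $\theta$ only through the routing entries equal to
$\theta$, and that $\E\log S$ does not depend on $\theta$. We use four rules.

\begin{itemize}
\item[(R1)] Constant matrices with entries in ${\mathbb N}_0$ are realizable. So is the column
$(U^b,1-U^b)\T$, for $b$ a positive rational or $b=\theta$: route clients from one queue to
a second, empty one at rate $b$ during an exponential time with mean $1$.

\item[(R2)] Consider a finite flow chart whose boxes are modules of matching dimensions. The
next box is chosen according to the current exit and to coin tosses with rational
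probabilities, and the chart terminates almost surely. Gluing the boxes gives a module that
realizes the product of the matrices realized along the way. Indeed, the expected number of
runs of each box is finite and rational. By Wald's identity, the logarithm of the total
overhead is then integrable and has a rational mean.

\item[(R3)] If $B$ is realizable, then so are $B\otimes{\mathbb I}$, ${\mathbb I}\otimes B$ and
the Kronecker power $B^{\otimes d}$, with the same label. For the power, replace each
transition matrix $A$ by $A^{\otimes d}$ and each routing matrix by its $d$-fold Kronecker
sum. This creates no new nonzero routing rates, and the overhead becomes $S^d$.

\item[(R4)] If $\xi$ is a realizable probability (column) vector and $B_1,\ldots,B_p$ are
constant matrices with entries in ${\mathbb N}_0$, then
$\sum_j\xi_jB_j=[B_1,\ldots,B_p](\xi\otimes{\mathbb I})$ is realizable, with the same label.
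\end{itemize}

A random variable $V\in[0,1]$ is a {\it fraction} if $(V,1-V)\T$ is realizable. Thus $U^b$ is a
fraction, and so is $1-V$ if $V$ is. A product of independent fractions is a fraction, since by
(R4) we can realize the matrix in
\[\begin{pmatrix}V'&0\\1-V'&1\end{pmatrix}\begin{pmatrix}V\\1-V\end{pmatrix}
=\begin{pmatrix}VV'\\1-VV'\end{pmatrix}.\]
By (R2), these operations may be repeated a geometric number of times, with a rational
parameter.

\subsection{Division}
Multiplicative transitions cannot divide. We now show that division is nevertheless possible
up to an overhead. We use P\'olya's theorem \cite[Section 2.24]{HLP} in the following form: a
polynomial with rational coefficients that is positive on $[0,1]$ can be written, for all
large $d$, as $\sum_{j=0}^d\beta_ju^j(1-u)^{d-j}$ with positive rational $\beta_j$. Mossel and
Peres \cite{MP} use this theorem in a similar way to simulate coins with finite automata.

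\begin{lemma}\label{divide}
{\rm(a)} Constant nonnegative rational matrices are realizable. Hence {\rm(R4)} holds for
nonnegative rational $B_1,\ldots,B_p$.

{\rm(b)} Let $\zeta\in\Q(\ii)\setminus{\mathbb R}$ and
$|u-\zeta|^2=\sum_{j=0}^d\beta_ju^j(1-u)^{d-j}$ with positive rational $\beta_j$. Then the
probability vector with entries $\beta_jU^j(1-U)^{d-j}/|U-\zeta|^2$ is realizable.
\end{lemma}

{\it Proof.} Let $\Gamma$ be the set of real $x$ for which there is a module, not involving
$\theta$, with a positive scalar matrix $G$ such that $\log G$ is integrable and
$\E\log G-x\in\Q$. It contains $\Q$ and $\log n$ for $n\in{\mathbb N}$. It is closed under
addition (run two modules in succession) and under division by $n\in{\mathbb N}$ (run a module
with probability $1/n$). If a module not involving $\theta$ has matrix $S'B$, with $\log S'$
integrable and $-\E\log S'\in\Gamma$, then $B$ is realizable: append the corresponding scalar
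module, tensored with ${\mathbb I}$.

Suppose that $V$ has a polynomial distribution function $\Psi$ on $[0,1]$ with rational
coefficients, and that $\zeta\in\Q(\ii)$ is negative or non-real. Integration by parts gives,
with principal logarithms,
\begin{equation}\label{parts}
\E\log(V-\zeta)=(1-\Psi(\zeta))\log(1-\zeta)+\Psi(\zeta)\log(-\zeta)
-\int_0^1\frac{\Psi(v)-\Psi(\zeta)}{v-\zeta}\,{\rm d}v .
\end{equation}
The last integrand is a polynomial, so the integral lies in $\Q(\ii)$.

(a) The fraction $V=U_1^{1/2}U_2^{1/3}$ has $\Psi(v)=3v^2-2v^3$. For $n\in{\mathbb N}$ the
scalar $n+V=(n+1)V+n(1-V)$ is realizable. With $p:=\Psi(-n)=3n^2+2n^3>1$, formula
\eqref{parts} shows that
\[p\log n-(p-1)\log(n+1)\in\Gamma.\]
By induction, $-\log n\in\Gamma$ for all $n\in{\mathbb N}$. Clearing denominators proves (a).
It also follows that $\Gamma$ contains the $\Q$-linear span $\Lambda$ of
$1,\log2,\log3,\ldots$

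(b) For any fraction $V$, the vector with entries $\beta_jV^j(1-V)^{d-j}$ is realizable by
(R3) and (a), and so is its sum $|V-\zeta|^2$. It therefore suffices to prove that
$-\E\log|U-\zeta|^2\in\Gamma$. Put $L_m:=\E\log|U^{1/m}-\zeta|^2\in\Gamma$. Taking real parts
in \eqref{parts}, with $\Psi(v)=v^m$, gives
\[L_m\in2\,{\rm Im}(\zeta^m)\big(\arg(1-\zeta)-\arg(-\zeta)\big)+\Lambda.\]
As $\zeta$ is not real, we can choose $m$ such that ${\rm Im}(\zeta^m)$ and ${\rm Im}\,\zeta$
have strictly opposite signs. Then $c:=-{\rm Im}\,\zeta/{\rm Im}(\zeta^m)$ is a positive
rational, and $-L_1\in cL_m+\Lambda\subseteq\Gamma$.\hfill$\Box$

\vb

We can now leave the nonnegative orthant. A complex random variable, vector or matrix, possibly
with a label, is {\it attainable} if it equals $\sum_j\xi_jx_j$. Here $\xi$ is a realizable
probability vector with that label, and the $x_j$ are constants with entries in $\Q(\ii)$ that
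do not depend on $\theta$. Attainability is preserved by the following operations.
\begin{itemize}
\item[$\circ$] Finite mixtures with rational weights: place the vectors $\xi$ in disjoint
blocks of coordinates. The component chosen can be recorded in the label.
\item[$\circ$] Joining independent variables, with their labels: use
$\xi\otimes\xi'=({\mathbb I}\otimes\xi')\xi$.
\item[$\circ$] Polynomials over $\Q(\ii)$ in the entries and their conjugates: since the
entries of $\xi$ sum to one, such a polynomial is a linear function of some $\xi^{\otimes d}$.
\end{itemize}
Fractions are attainable. For $\zeta\in\Q(\ii)\setminus{\mathbb R}$, the variable
$1/(U-\zeta)=(U-\bar\zeta)/|U-\zeta|^2$ is attainable as well. This follows from
Lemma~\ref{divide}(b), because the $u^j(1-u)^{d-j}$ span the polynomials of degree at most $d$.

\subsection{A variable with one nonzero signed moment}
Our first special variable will move exactly one token between two registers. Its construction
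starts from a classical identity: a harmonic function has the same mean over the perimeter of
a square as over its diagonals. We apply this to a square that surrounds a pole.

\begin{lemma}\label{contour}
There is an attainable complex random variable $z$, with a label $\varepsilon\in\{-1,1\}$, such
that
\[\E[\varepsilon z^m]=\tfrac16\,1\{m=1\},\qquad m=0,1,2,\ldots\]
\end{lemma}

{\it Proof.} Consider the square with vertices $v_j:=3\ii^j-(1+\ii)$, with $j$ taken modulo
$4$. Choose each side with probability $1/8$ and label $\varepsilon=1$, and each diagonal with
probability $1/4$ and label $\varepsilon=-1$. Let $t$ be uniform on the chosen segment. None of
the six lines passes through $0$. On each segment we thus have $t=c(U-\zeta)$ with
$c,\zeta\in\Q(\ii)$ and $\zeta$ non-real, so $1/t$ is attainable with label $\varepsilon$.

If $\varphi$ is holomorphic near the six segments, then
\[\E[\varepsilon\varphi'(t)]=\frac18\sum_{j=0}^3
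\frac{\varphi(v_{j+1})-\varphi(v_j)}{v_{j+1}-v_j}
-\frac14\sum_{j=0}^1\frac{\varphi(v_{j+2})-\varphi(v_j)}{v_{j+2}-v_j}=0,\]
because the coefficient of $\varphi(v_j)$ is
\[\frac1{3\ii^j}\Big(\frac1{8(1+\ii)}+\frac1{8(1-\ii)}-\frac18\Big)=0.\]
Hence $\E[\varepsilon t^{-m}]=0$ for $m\neq1$. For $m=1$, let $\varphi$ be a logarithm with its
cut along the ray from $0$ through $1+\ii$. This ray meets only the side from $v_0$ to $v_1$,
which crosses it counterclockwise. The integral of $1/t$ along that side is therefore
$\varphi(v_1)-\varphi(v_0)+2\pi\ii$, and we obtain
\[\E\Big[\varepsilon\,\frac{1+\ii}{t}\Big]=\frac{1+\ii}8\cdot\frac{2\pi\ii}{3(\ii-1)}
=\frac\pi{12}.\]

It remains to remove the factor $\pi$. Apply Lemma~\ref{divide}(b) with $\zeta=\ii$ and
$1+u^2=(1-u)^2+2u(1-u)+2u^2$. It shows that $W:=2U^2/(1+U^2)$ is a fraction, and
$\E W=2-\pi/2$. Let $\Pi$ be the product of $l$ independent copies of $W$, where $l\geqslant0$
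is chosen with probability $2^{-l-1}$. Then $\Pi$ is a fraction and
$\E\,\Pi=1/(2-\E W)=2/\pi$. Take $\Pi$ independent of $(t,\varepsilon)$ and put
$z:=(1+\ii)\Pi/t$.\hfill$\Box$

\subsection{Two variables with opposite Chebyshev moments}
So far the sign $\varepsilon$ is only a label. To let it act on a growth rate, we need two
positive random factors whose expected logarithms are exactly opposite. Let $T_k$ be the
Chebyshev polynomials, $T_k(\cos\phi)=\cos k\phi$. For $C=\cos\phi$ and complex $f$ with
$|f|<1$, the factorization $1-2Cf+f^2=(1-\ee^{\ii\phi}f)(1-\ee^{-\ii\phi}f)$ gives
\begin{equation}\label{cheb}
\log|1-2Cf+f^2|^2=-4\sum_{k=1}^\infty\frac{T_k(C)}k\,{\rm Re}(f^k).
\end{equation}
Define $b_k:=0$ for odd $k$, and
\[b_k:=\frac{3\,(8k^4-26k^2+3)}{2\,(k^2-1)(4k^2-1)(4k^2-9)}\in(0,1)
\qquad\text{for even }k\geqslant2.\]

\begin{lemma}\label{arcsine}
There are attainable random variables $C_+,C_-\in[-1,1]$ such that $\E\,T_k(C_\pm)=\pm b_k$
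for all $k\geqslant1$.
\end{lemma}

The equal mixture of $C_+$ and $C_-$ must have the arcsine law, so the task is to generate that
law exactly in finite time. We start from a beta fixed-point identity of the kind studied in
\cite{CL}. We then use the representation of a stationary law as a geometric mixture, which is
familiar from perfect simulation \cite{MG,FH}. The difficulty is to split the kernel so that
both parts can be produced by fractions.

\vb

{\it Proof.} Let $Y$ have the law $\eta:={\rm Beta}(3/2,1/2)$, and let $W'$ have the law
${\rm Beta}(1,3/2)$, independently of each other and of $U$. Put $D:=U_1U_2^{2/3}$, which has
density $3(1-\sqrt x)$. With $(x)_m$ the rising factorial,
\[\E(U^2Y)^m=\frac1{2m+1}\,\frac{(3/2)_m}{(2)_m}=\frac{(1/2)_m}{(2)_m},\qquad
\E(W'Y)^m=\frac{(1)_m}{(5/2)_m}\,\frac{(3/2)_m}{(2)_m}=\frac3{(m+1)(2m+3)}.\]
These are the moments of $1-Y$ and of $D$, respectively. Hence
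\begin{equation}\label{beta}
1-U^2Y\overset{\rm d}=Y,\qquad W'Y\overset{\rm d}=D.
\end{equation}
The density of $U^2$ splits as
\[\frac1{2\sqrt w}=\frac12\Big(\frac1{\sqrt w}-1\Big)+\frac16\cdot3\big(1-\sqrt{1-w}\big)
+\frac13\cdot\frac32\sqrt{1-w}.\]
The three densities on the right are those of $U_1U_2^2$, $1-D$ and $W'$. Let $V$ be
distributed as $U_1U_2^2$ with probability $3/4$ and as $1-D$ with probability $1/4$; this is a
fraction. Let $K$ be the Markov kernel $y\mapsto1-Vy$, and let $\eta_0$ be the law of the
fraction $1-D$. By \eqref{beta},
\[\eta=\tfrac13\eta_0+\tfrac23\eta_1,\qquad\text{where }\eta_1:=\eta K.\]
Iterating this identity gives
\[\eta_1=\sum_{l=0}^\infty\tfrac13\big(\tfrac23\big)^l\,\eta_0K^{l+1}.\]
So $\eta_1$ is the law of a fraction too: start from $1-D$ and apply $K$ a geometric number of
times.

For $j=0,1$, let $C_j$ be $2Y_j-1$ multiplied by an independent fair sign, where $Y_j$ has the
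law $\eta_j$. Both $C_0$ and $C_1$ are attainable. The equal mixture of $Y$ and $1-Y$ has
density $1/(\pi\sqrt{y(1-y)})$. The mixture of $C_0$ and $C_1$ with weights $1/3$ and $2/3$ is
therefore the cosine of a uniform angle, so that
\begin{equation}\label{balance}
\E\,T_k(C_0)+2\,\E\,T_k(C_1)=0,\qquad k\geqslant1.
\end{equation}
For odd $k$, both terms vanish by symmetry. For even $k$, the substitution
$x=\cos^2(\phi/2)$ gives
\begin{align*}
\E\,T_k(C_0)&=\int_0^1T_k(2x-1)\,3(1-\sqrt x)\,{\rm d}x
=\frac32\int_0^\pi\cos k\phi\,\Big(\sin\phi-\frac12\sin\frac{3\phi}2
-\frac12\sin\frac\phi2\Big){\rm d}\phi\\
&=\frac32\Big(\frac2{1-k^2}-\frac3{9-4k^2}-\frac1{1-4k^2}\Big)=-2b_k.
\end{align*}
By \eqref{balance}, $\E\,T_k(C_1)=b_k$. Take $C_+:=C_1$, and let $C_-$ be the mixture of $C_0$
and $C_1$ with weights $2/3$ and $1/3$.\hfill$\Box$

\section{Encoding a counter machine}\label{sec:enc}

We now prove Theorem~\ref{main}. We first express the instructions of a counter machine as
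random matrices, then write the program, and finally build the network.

\subsection{Instructions}
A machine has registers $0,1,\ldots,R$. A configuration ${\bs c}\in{\mathbb N}_0^{R+1}$ lists
the numbers of tokens in them, and we represent it by the monomial
${\bs x}^{\bs c}=x_0^{c_0}\cdots x_R^{c_R}$. Each instruction is given by an attainable
complex matrix $B$ of size $R+1$ with a label $\varepsilon\in\{-1,1\}$. It acts on polynomials
by
\[({\mathscr T}p)({\bs x}):=\E\big[\varepsilon\,p(B\T{\bs x})\big].\]
In each case ${\mathscr T}{\bs x}^{\bs c}=w\,{\bs x}^{{\bs c}'}$, with a {\it weight}
$w\geqslant0$ and a configuration ${\bs c}'$ that has as many tokens as ${\bs c}$. Unless
stated otherwise, ${\bs c}'={\bs c}$.

\begin{itemize}
\item[$\circ$] {\sf skip}. Here $B={\mathbb I}$ and $\varepsilon=1$, so $w=1$.

\item[$\circ$] {\sf zero}$(j)$. Here $B={\mathbb I}-{\bs e}_j{\bs e}_j\T$ and $\varepsilon=1$.
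This sets $x_j$ to $0$, so $w=1\{c_j=0\}$.

\item[$\circ$] {\sf move}$(j,l)$, for $j\neq l$. Here $B={\mathbb I}+z\,{\bs e}_l{\bs e}_j\T$,
with $(z,\varepsilon)$ from Lemma~\ref{contour}. This replaces $x_j$ by $x_j+zx_l$, and only
the term linear in $z$ survives the expectation. So $w=c_j/6$, and
${\bs c}'={\bs c}-{\bs e}_j+{\bs e}_l$ if $c_j>0$.

\item[$\circ$] {\sf probe}. Let $(V_1,\varepsilon_1)$ and $(V_2,\varepsilon_2)$ be independent,
each distributed as $(U^\theta,1)$ with probability $2/3$ and equal to $(1,-1)$ otherwise. Take
$B={\mathbb I}+(V_1V_2-1)\,{\bs e}_1{\bs e}_1\T$ and
$\varepsilon=\varepsilon_1\varepsilon_2$. Then
\[w=\big(\E[\varepsilon_1V_1^{c_1}]\big)^2
=\frac19\Big(\frac{1-\theta c_1}{1+\theta c_1}\Big)^2,\]
which vanishes precisely when $c_1=1/\theta$.
\end{itemize}

To realize these matrices we embed them in stochastic ones, as in Turakainen \cite{TUR}.
Identify ${\mathbb C}^{R+1}$ with ${\mathbb R}^d$, where $d=2(R+1)$, so that $B$ becomes a real
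$(d\times d)$ matrix. A probability vector $(\xi^+,\xi^-)\in{\mathbb R}^{2d}$ {\it represents}
${\bs y}:=\xi^+-\xi^-$. Each complex coordinate of ${\bs y}$ has modulus at most $1$. With
${\mathbb J}$ the all-ones matrix, put
\[\widehat B:=\frac1{2d}\,{\mathbb J}+\frac\rho2\begin{pmatrix}B&-B\\-B&B\end{pmatrix}.\]
As $B$ is attainable, $\widehat B$ is a convex combination, with a realizable vector of
weights, of finitely many rational matrices of the same form. These are positive if
$\rho$ is small. Fix a rational $\rho\in(0,1/2]$ that is small enough for all instructions.
Then $\widehat B$ is realizable with label $\varepsilon$. Its columns sum to one, and it maps a
vector representing ${\bs y}$ to one representing $\rho B{\bs y}$.

\subsection{The program}\label{prog}
Let $H$ be recursively enumerable. There is a deterministic program on registers $2,\ldots,R$,
made of increments and conditional decrements, with the following property \cite{MIN}. Started
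with $n\geqslant1$ in register $2$ and zeros elsewhere, it halts if and only if $n\in H$. By
keeping a copy of the input and clearing the other registers at the end, we may assume that it
halts in the configuration in which it started. For $n\in H$, let $s(n)$ be the largest total
content of the registers during this run.

We construct a finite directed graph whose edges carry instructions. Register $0$ serves as a
reservoir of tokens. The graph has four stages, joined by {\sf skip} edges.
\begin{itemize}
\item[1.] From the initial vertex, apply {\sf move}$(0,2)$ one or more times.
\item[2.] Run the program. An increment of register $j$ is an edge {\sf move}$(0,j)$. A
conditional decrement is a pair of alternative edges {\sf move}$(j,0)$ and {\sf zero}$(j)$.
\item[3.] Repeat the sequence {\sf probe}, {\sf move}$(2,1)$ any number of times, and then
apply {\sf zero}$(2)$.
\item[4.] Repeat the sequence {\sf move}$(0,1)$, {\sf probe} any number of times. The vertex
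at which this cycle begins and ends is the {\it accepting} vertex.
\end{itemize}
A path from the initial to the accepting vertex is {\it $k$-successful} if, started in
configuration $k{\bs e}_0$, it has only nonzero weights and ends in configuration
$k{\bs e}_1$.

Such a path chooses some $n\geqslant1$ in Stage 1. It can complete Stage 2 exactly when
$n\in H$ and $s(n)\leqslant k$. Stage 3 then probes at $c_1=0,\ldots,n-1$, and Stage 4 at
$c_1=n+1,\ldots,k$. If $\theta=1/h$ with $h\leqslant k$, these probes all have nonzero weight
exactly when $n=h$. Thus, for $\theta=1/h$ and $k\geqslant h$,
\begin{equation}\label{success}
\text{a $k$-successful path exists}\quad\Longleftrightarrow\quad
h\in H\text{ and }s(h)\leqslant k.
\end{equation}

The environment explores this graph blindly. At each vertex it stops with probability $1/2$,
or with probability $1$ if there is no outgoing edge. Otherwise it follows a uniformly chosen
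outgoing edge. We begin with a probability vector representing ${\bs e}_0$, and along each edge
we apply an independent copy of the corresponding $\widehat B$. After $\ell$ steps the vector
represents ${\bs y}=\rho^\ell B_\ell\cdots B_1{\bs e}_0$.

Let $\varepsilon$ now denote the product of the labels met, which the flow chart can record. If
the walk stops at the accepting vertex, let $y$ be coordinate $1$ of ${\bs y}$. Otherwise let
$y:=0$, which we achieve by applying the matrix ${\mathbb J}/(2d)$. By (R2), $y$ is attainable
with label $\varepsilon$, and $|y|\leqslant1$. Define
\[m_k(\theta):=\E[\varepsilon y^k],\qquad k\geqslant1.\]

\begin{proposition}\label{moments}
{\rm(a)} We have $0\leqslant m_k(\theta)\leqslant1$, and $m_k(\theta)>0$ if and only if a
$k$-successful path exists.

{\rm(b)} For rational $\theta$, the number $m_k(\theta)$ is rational and can be computed from
$k$ and $\theta$.

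{\rm(c)} The function $m_k$ extends holomorphically to ${\rm Re}\,\theta>0$, with
$|m_k|\leqslant1$.
\end{proposition}

{\it Proof.} Fix a path of length $\ell$, with labelled matrices $(B_j,\varepsilon_j)$ and
operators ${\mathscr T}_j$. Let $\langle\cdot,\cdot\rangle$ be the bilinear pairing, and put
\[p_j({\bs x}):=\E\big[\varepsilon_1\cdots\varepsilon_j\,
\langle B_j\cdots B_1{\bs e}_0,{\bs x}\rangle^k\big].\]
Then $p_0=x_0^k$, and $p_j={\mathscr T}_jp_{j-1}$ by independence. So $p_\ell$ is the monomial
of the final configuration multiplied by the product of the weights. Substituting
${\bs x}={\bs e}_1$ extracts the $k$-th power of coordinate $1$, and annihilates every monomial
except $x_1^k$. Therefore
\begin{equation}\label{paths}
m_k(\theta)=\sum{\mathbb P}(\text{the walk follows the path and then stops})
\prod_{j=1}^\ell(\rho^kw_j),
\end{equation}
where $w_j$ is the weight of the $j$-th step and the sum runs over the $k$-successful paths.
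Every factor satisfies $0<\rho^kw_j\leqslant2^{-k}\max(1,k/6)\leqslant1$, which proves (a).

For (b), consider the finite matrix indexed by pairs of a vertex and a configuration with $k$
tokens, in which each edge contributes its probability multiplied by $\rho^kw$. Its entries are
nonnegative and rational, and its row sums are at most $1/2$. By \eqref{paths}, $m_k(\theta)$
is an entry of its geometric series multiplied by a stopping probability. It is thus found by
inverting a rational matrix.

For (c), extend the sum in \eqref{paths} to the paths whose only zero weights come from probes,
so that its range does not depend on $\theta$. For ${\rm Re}\,\theta>0$ we have
$|1-\theta c_1|\leqslant|1+\theta c_1|$. The terms are then holomorphic and bounded in modulus
by the probabilities of the paths.\hfill$\Box$

\subsection{The network}\label{net}
After generating $(y,\varepsilon)$, generate an independent copy $C$ of $C_+$ if
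$\varepsilon=1$, and of $C_-$ if $\varepsilon=-1$. By (R2) and (R3), the pair $(y,C)$ is
attainable. For a rational $\delta\in(0,1/2]$, put
\[F:=|1-2\delta Cy+\delta^2y^2|^2=1+\sum_{j=1}^4\delta^jF_j.\]
The $F_j$ are real polynomials in $C$, ${\rm Re}\,y$ and ${\rm Im}\,y$ that do not depend on
$\delta$. They are therefore rational linear functions of a single realizable probability
vector $\xi$. Writing $1=\sum_l\xi_l$, we see that $F$ is a linear function of $\xi$ with
positive rational coefficients when $\delta$ is small. Fix such a $\delta$, which can be chosen
independently of $\theta$. Then the scalar $F$ is realizable, and
$1/16\leqslant F\leqslant81/16$. By \eqref{cheb} and Lemma~\ref{arcsine},
\begin{equation}\label{logF}
\E\log F=-\sum_{k=1}^\infty a_km_k(\theta),\qquad a_k:=\frac{4b_k\delta^k}k.
\end{equation}
The $a_k$ are rational, lie in $[0,4\cdot2^{-k}]$, and are positive for all even $k$.

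We thus have a module with scalar matrix $G=SF$, in which $r:=\E\log S$ is rational and
independent of $\theta$. The scalar $1+\sqrt U$ can be realized without overhead, and
$\E\log(1+\sqrt U)=1/2$. By appending copies of it we may assume that $r\geqslant3>\log16$.

\vb

{\it Proof of Theorem~\ref{main}.} Redirect all transitions into exits to the starting state,
and delete the unreachable states. This gives an irreducible environment that runs the module
in independent, identically distributed cycles. Let $N_0$ be the largest dimension of a state,
and pad all matrices with zeros to size $N_0\times N_0$.

To make the transitions elementary, add $N_0$ spare queues without routing. Replace each
transition with matrix $A$ by a transition with matrix ${\mathbb I}$, followed by a chain of new
states that have no routing and are left at rate $1$. Along this chain we perform, one failure
or backup at a time, the following steps.
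\begin{itemize}
\item[$\circ$] Empty the spare queues.
\item[$\circ$] For all $n$ and $n'$, back up original queue $n$ to spare queue $n'$, and do so
$A_{n'n}$ times.
\item[$\circ$] Empty the original queues, back up each spare queue to its original, and empty
the spare queues.
\end{itemize}
The product of these transitions is $A$, padded with zeros. Finally, give every queue arrival
rate $1$ and departure rate $\nu$ in every state. This defines ${\mathscr Q}(\theta,\nu)$, and
(i) holds.

The departures multiply $\Phi(s,t)$ by $\ee^{-\nu(t-s)}$. The module starts and ends in
dimension one, so the mean matrix of a cycle of length $\sigma$ is
\[\ee^{-\nu\sigma}SF\,{\bs e}_1{\bs e}_1\T.\]
The mean cycle length $\tau:=\E\,\sigma$ is a positive rational that does not depend on
$(\theta,\nu)$. By the strong law of large numbers and \eqref{logF},
\[\gamma=g(\theta)-\nu,\qquad
g(\theta):=\frac1\tau\Big(r-\sum_{k=1}^\infty a_km_k(\theta)\Big).\]
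We have $g>0$, because $r+\E\log F\geqslant3-\log16$. By Proposition~\ref{moments} and the bound
on $a_k$, the function $g$ is analytic and can be computed to any precision at rational
points. Proposition~\ref{crit} now gives (ii).

For (iii), define
\[\nu_h:=\frac1\tau\Big(r-\sum_{k<h}a_km_k(1/h)\Big).\]
By Proposition~\ref{moments}(b), this is a computable sequence of rationals. Moreover,
\[\nu_h-g(1/h)=\frac1\tau\sum_{k\geqslant h}a_km_k(1/h).\]
All terms are nonnegative. By \eqref{success} and Proposition~\ref{moments}(a), they all vanish
if $h\notin H$. If $h\in H$, the terms with even $k\geqslant\max(h,s(h))$ are positive. Hence
${\mathscr Q}(1/h,\nu_h)$ is stable if and only if $h\in H$.\hfill$\Box$

\section{Return times and branching processes}\label{sec:cons}

This section gives two further consequences of the construction. We fix a recursively
enumerable set $H$ for which membership is undecidable.

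\subsection{Return times}
One might hope that a stable network reveals its stability within a time that can be estimated
in advance. This is not the case. Let $o$ be the state in which all queues are empty and the
environment is in its starting state.

\begin{corollary}
There is no computable function $f:{\mathbb N}\to{\mathbb N}$ such that, for all $h$ for which
${\mathscr Q}(1/h,\nu_h)$ is stable, the mean return time to $o$ is at most $f(h)$.
\end{corollary}

{\it Proof.} Consider the finite paths of the jump chain that start in $o$ and do not revisit
it. The mean return time is the sum, over these paths, of the probability of the path
multiplied by the mean holding time in its last state. This is a series of computable
nonnegative rationals, and it diverges exactly when the network is unstable. If $f$ existed,
then $h\notin H$ would hold if and only if some partial sum exceeded $f(h)$. The complement of
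$H$ would then be recursively enumerable, making $H$ decidable.\hfill$\Box$

\subsection{Branching processes}
Without arrivals, ${\bs M}(\cdot)$ is a multitype branching process in a Markovian
environment. Individuals change type and die at constant rates between the jumps of the
environment, and they reproduce at those jumps.

We use the following theorem of Smith and Wilkinson \cite{SW}. Consider a single-type branching
process with independent, identically distributed random offspring laws $(p_0,p_1,\ldots)$,
with mean $\bar m$. Assume that $\E|\log\bar m|<\infty$ and ${\mathbb P}(p_0+p_1<1)>0$. If
$\E\log\bar m\leqslant0$, the process dies out almost surely. If $\E\log\bar m>0$ and
$\E|\log(1-p_0)|<\infty$, it survives with positive probability.

\begin{theorem}\label{branch}
There are a family of networks without arrivals, otherwise as in
Theorem~{\rm\ref{main}(i)}, and a computable sequence of positive rationals $\nu_h'$ with the
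following property. Let $(\theta,\nu)=(1/h,\nu'_h)$, and start with one client in queue $1$ and
the environment in its starting state. Then the population dies out almost surely if and only
if $h\notin H$. In particular, almost sure extinction is undecidable for this family.
\end{theorem}

{\it Proof.} Interchange $C_+$ and $C_-$ in Section~\ref{net}. This reverses the sign of the
right-hand side of \eqref{logF}. With $r\geqslant3$, $\tau$ and $a_k$ belonging to the new
network, put
\[\nu'_h:=\frac1\tau\Big(r+\sum_{k<h}a_km_k(1/h)\Big).\]
At the end of each cycle only queue $1$ can be occupied. Its contents at these times form a
single-type branching process of the above kind, with $\bar m=\ee^{-\nu\sigma}SF$. Hence
$\log\bar m$ is integrable and
\[\E\log\bar m=\sum_{k\geqslant h}a_km_k(1/h).\]
This is positive if $h\in H$ and zero otherwise.

We have $p_0>0$, since a client may leave before the first transition. Also
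${\mathbb P}(\bar m\geqslant1)>0$, and so ${\mathbb P}(p_0+p_1<1)>0$. If a cycle has $J$
transitions, a client has at most $2^J$ descendants, because the transitions are elementary.
Thus $1-p_0\geqslant2^{-J}\bar m$. Since $\E J<\infty$, we get $\E|\log(1-p_0)|<\infty$, and the
theorem of Smith and Wilkinson applies.\hfill$\Box$

\section{Discussion and concluding remarks}\label{sec:disc}

Stability of an open infinite-server network with multiplicative transitions is characterized
by a negative Lyapunov exponent, but this characterization cannot be turned into an algorithm.
For rational rates, stability can always be certified by a finite computation, whereas
instability cannot. Any terminating test that only accepts stable networks, such as the one in
\cite{FMP}, must therefore miss some of them. It already does so within a single two-parameter
family that uses only failures and backups.

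The result does not rule out numerical methods. The hard instances lie on the stability
boundary, or at a distance from it that has no computable lower bound. Nor does the result
concern the models in which no transition duplicates a client, such as the retrial and
rerouting networks of \cite{FMP}. An open network of that kind always has $\gamma<0$.

\vb

{\it Future research.} The number of queues in Theorem~\ref{main} is fixed but very large,
because of the repeated Kronecker powers. It would be interesting to know the smallest number
of queues for which stability is undecidable, and in particular whether it is decidable for
two queues.

Our proof uses two features of the model in an essential way. The exponential holding times
supply exact uniform variables, and singular transition matrices make the network regenerate.
It therefore does not settle two neighbouring problems. The first is the sign of the Lyapunov
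exponent for independent products drawn from a finite set of positive rational matrices. The
second is extinction in the model of \cite{HL}, in which the population does not change at the
jumps of the environment.

\end{document}
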